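# Multiscale Variance Reduction for Optimal Quantum Smooth Stochastic Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the quantum query complexity of minimizing an expectation of smooth convex losses on $\mathbb R^d$. Let $N=\kappa+\sigma^2/(\mu\epsilon)$ be the classical sample complexity, where $\mu$ is the strong convexity parameter, $\kappa$ is the condition number and $\sigma^2$ is the gradient variance at the optimum. We prove that the quantum complexity is $\widetilde\Theta(\min\{N,\sqrt{dN}\})$ in every dimension. Our algorithm aggregates gradient differences on a binary tree, and controls the resulting correlated errors by a momentum that acts on all dyadic time scales. We also obtain tight bounds without strong convexity, and for Lipschitz losses with proximal access. For sums of $n$ functions the algorithm makes $\widetilde O(n+\sqrt{d\kappa})$ queries, whereas the best earlier quantum bound contains the term $(nd)^{1/3}\sqrt\kappa$.

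## 1 Introduction

Least squares, logistic regression and support vector machines all minimize an expectation of convex losses. The classical complexity of this task is well understood. When the losses are $\ell$-smooth and their expectation is $\mu$-strongly convex, reaching accuracy $\epsilon$ takes about

$$N=\kappa+\frac{\sigma^2}{\mu\epsilon},\qquad \kappa=\frac{\ell}{\mu}, \tag{1.1}$$

stochastic gradients, where $\sigma^2$ is their variance at the minimizer (see, e.g., Woodworth and Srebro, 2021).

A quantum computer averages faster. With $\widetilde O(\sqrt{dN})$ queries, it estimates the mean of a $d$-dimensional random vector as accurately as $N$ classical samples do (Cornelissen et al., 2022). Several works use this primitive to speed up stochastic and finite-sum optimization (Sidford and Zhang, 2023; Zhang et al., 2024; Marsden et al., 2025).

However, iteration dilutes the speedup. If $N$ samples are split into $T$ mini-batches and each is replaced by quantum mean estimation, the cost is $T\sqrt{dN/T}=\sqrt{dNT}$. Even an accelerated method has $T\approx\sqrt\kappa$, so a polynomial factor is lost. Existing algorithms reduce this loss or exchange it for a power of $d$. It has remained open whether a whole optimization problem can be solved for the price of one mean estimation.

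In this paper, we show that for smooth convex losses it can, and that no algorithm does better.

### 1.1 Our Contributions

- We give a quantum algorithm that makes $\widetilde O(\min\{N,\sqrt{dN}\})$ queries, and a lower bound that matches it for all values of $d,\ell,\mu,\sigma,\epsilon$.

- The main ingredient is an accelerated method that is pulled toward its iterates from $1,2,4,\dots$ steps earlier, with weights $\frac12,\frac14,\frac18,\dots$. This costs one logarithmic factor in the rate. In return, it bounds the movement of the iterates and of the sample gradients at every time scale, which allows accurate gradient estimates to be reused over long intervals.

- For finite sums we obtain $\widetilde O(n+\sqrt{d\kappa})$ queries. This bound is never worse than that of Zhang et al. (2024), and for $d\le n^2$ it improves their $\kappa$-dependent term by the factor $(n^2/d)^{1/6}$. We determine the complexity completely when $n\ge\kappa$.

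- We obtain tight bounds for smooth losses without strong convexity, and for $L$-Lipschitz losses with proximal access. In the second case the complexity is $\widetilde\Theta(\min\{(LR/\epsilon)^2,\sqrt d\,LR/\epsilon\})$, where $R$ bounds the initial distance to a minimizer.

### 1.2 Organization and Notation

Section 2 discusses earlier work. Section 3 describes the algorithm and three specific models. Section 4 states the results, Section 5 proves the main theorems, and Section 6 concludes. The corollaries and technical lemmas are proved in the appendices.

We write $\|\cdot\|$ for the Euclidean norm and $[n]=\{1,\dots,n\}$. For an objective $F$ with minimizer $x^*$, let $\operatorname{gap}(x)=F(x)-F(x^*)$. A point is $\epsilon$-optimal if its gap is at most $\epsilon$. Algorithms receive a starting point $x^0$ and a bound $\Gamma\ge\operatorname{gap}(x^0)$, and we assume $\Gamma\ge32\epsilon$. The symbols $\widetilde O$ and $\widetilde\Theta$ hide factors polylogarithmic in $d$, $N$ and $\Gamma/\epsilon$. For an integer $t\ge1$, we denote by $b_t$ the largest power of two that divides $t$.

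## 2 Related Work

### 2.1 Quantum Stochastic Optimization

For Lipschitz convex objectives, Sidford and Zhang (2023) proved the bounds $\widetilde O(d^{5/8}(LR/\epsilon)^{3/2})$ and $\widetilde O(d^{3/2}LR/\epsilon)$. They also gave a lower bound of order $\sqrt d\,LR/\epsilon$ for $d\le(LR/\epsilon)^2$. Marsden et al. (2025) improved the second upper bound to $\widetilde O(dLR/\epsilon)$. These algorithms assume only an unbiased subgradient oracle. Ours assumes more, namely that each loss is convex and smooth and that one sample can be evaluated at two points, as is usual in variance reduction. More recently, Luo et al. (2026) treated heavy-tailed noise and Cao et al. (2026) treated simulation optimization.

The closest work is that of Zhang et al. (2024). For sums of $n$ smooth convex functions, they combined Katyusha with quantum mean estimation and obtained

$$\widetilde O\Big(n+\sqrt d+\sqrt\kappa\,\big(n^{1/3}d^{1/3}+n^{-2/3}d^{5/6}\big)\Big) \tag{2.1}$$

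queries. The dimension-free classical complexity is $\widetilde\Theta(n+\sqrt{n\kappa})$ (Woodworth and Srebro, 2016; Allen-Zhu, 2017). Zhang et al. also proved a quantum lower bound of $\widetilde\Omega(n+n^{3/4}\kappa^{1/4})$ for large $d$, and Senge (2026, Section 10.31.1) reports that there is no quantum speedup in high dimension. Our concern is how the complexity depends on $d$.

### 2.2 Variance Reduction and Its Acceleration

Correcting a snapshot gradient by sampled differences is due to Johnson and Zhang (2013). Xiao and Zhang (2014) gave a proximal version, and Frostig et al. (2015) used estimated snapshots. Allen-Zhu (2017) showed that momentum toward the snapshot cancels the variance in an accelerated method. Our momentum extends this idea to all time scales, within the three-sequence form of acceleration (Tseng, 2008).

Nested and tree-structured difference estimators appear in nonconvex optimization (Zhou et al., 2018), private optimization (Asi et al., 2021) and dynamic trace estimation (Woodruff et al., 2022). We remove bias by the randomized telescoping of Rhee and Glynn (2015). Sidford and Zhang (2023) applied this technique to quantum mean estimation with a known variance bound. Our lower bound uses the adversary method of Ambainis (2002).

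## 3 Methodology

### 3.1 Multiscale Variance-Reduced Gradient

We consider the problem

$$\min_{x\in\mathbb R^d}F(x):=f(x)+\psi(x),\qquad f(x)=\mathbb E_{\xi\sim p}f_\xi(x), \tag{3.1}$$

where $p$ is a distribution on a finite set of any size and $\psi$ is a known proper closed convex function. The losses are accessed through the unitaries

$$|0\rangle\mapsto\sum_\xi\sqrt{p_\xi}\,|\xi\rangle,\qquad |\xi\rangle|x\rangle|v\rangle\mapsto|\xi\rangle|x\rangle|v+\nabla f_\xi(x)\rangle .$$

A query is one use of either unitary, possibly inverted or controlled. As in earlier work, we count queries and ignore finite precision.

**Estimating differences.** For a random vector $Z$, let $\mathrm{QMean}(Z,k,\delta)$ be the estimator of Lemma C.2. It makes about $\sqrt d\,k$ queries, and with probability $1-\delta$ its error is at most $1/k$ standard deviations.

Given $x,x'$ and $k\ge1$, we define $\mathrm{Diff}(x,x',k)$ as follows. Let $Z=\nabla f_\xi(x)-\nabla f_\xi(x')$ and $k_i=5\cdot2^ik$. Let $v_i$ be the projection of $\mathrm{QMean}(Z,2k_i,1/(8\kappa^2k_i^2))$ onto the ball of radius $\ell\|x-x'\|$ about the origin. Draw $I\ge1$ with $\Pr(I=i)=2\cdot3^{-i}$ and return

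$$\mathrm{Diff}(x,x',k)=v_0+\tfrac12\,3^{I}(v_I-v_{I-1}). \tag{3.2}$$

Only the vectors that appear in (3.2) are computed.

**Multiscale momentum.** Let $J$ be the least positive integer with $2^J-1\ge24(J+2)\sqrt\kappa$. Set

$$T=2^J,\qquad\tau=\frac1{2\sqrt\kappa},\qquad w_j=2^{-j-1}\quad(0\le j<J),\qquad w_J=2^{-J}.$$

The weights sum to one. For a sequence $(a_t)$, define

$$(Wa)_t=\sum_{j=0}^Jw_j\,a_{t-2^j}.$$

---

**Algorithm 1** One Stage of Multiscale Variance-Reduced Gradient

**Input:** snapshot $\widetilde x\in\operatorname{dom}\psi$; estimate $g_0$ of $\nabla f(\widetilde x)$.

Set $x_t=y_t=q_t=\widetilde x$ for all $t\le0$. For $t=1,\dots,T-1$, compute

$$\begin{aligned}
q_t&=(1-\tau)(Wx)_t+\tau(Wy)_t,\\
g_t&=g_{t-b_t}+\mathrm{Diff}(q_t,\,q_{t-b_t},\,6Jb_t),\\
y_t&=\operatorname{argmin}_y\big\{\langle g_t,y\rangle+\psi(y)+\ell\tau\|y-(Wy)_t\|^2\big\},\\
x_t&=(1-\tau)(Wx)_t+\tau y_t.
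\end{aligned}$$

**Output:** $x^+=\frac1{T-1}\sum_{t=1}^{T-1}x_t$.

---

**Algorithm 2** Outer Loop

**Input:** $\widetilde x^0=x^0$; number of stages $S=\lceil\log_2(40\Gamma/\epsilon)\rceil$.

For $s=1,\dots,S$:

1. Compute $g_0=\mathrm{QMean}\big(\nabla f_\xi(\widetilde x^{s-1}),\,20\sqrt N,\,1/(20S)\big)$.
2. Let $\widetilde x^s$ be the output of Algorithm 1 on $(\widetilde x^{s-1},g_0)$.

**Output:** $\widetilde x^S$.

---

Algorithm 1 departs from standard accelerated variance reduction in two ways. First, the difference estimated at time $t$ is reused for $b_t$ steps and receives a budget proportional to $b_t$, so every level of the tree has the same total budget. Second, the previous iterate is replaced by the average $W$. A reused error is correlated with later iterates, and $W$ produces the negative terms that pay for this correlation.

### 3.2 Applications to Specific Models

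#### 3.2.1 Finite Sums

Here $p$ is uniform on $[n]$. The snapshot gradient in Algorithm 2 can then be computed exactly with $n$ queries.

#### 3.2.2 Smooth Convex Losses

Here $f$ need not be strongly convex, but $F$ has a minimizer with $\|x^0-x^*\|\le R$. We add $\frac{\epsilon}{2R^2}\|x-x^0\|^2$ to each loss.

#### 3.2.3 Lipschitz Losses with Proximal Access

Here each $f_\xi$ is convex and $L$-Lipschitz, and again $\|x^0-x^*\|\le R$. In place of the gradient, the oracle returns

$$\operatorname{prox}_{\lambda f_\xi}(x)=\operatorname{argmin}_u\{f_\xi(u)+\|u-x\|^2/(2\lambda)\}$$

for a requested $\lambda>0$. For a loss of a linear predictor, such as the hinge loss, this amounts to reading one example and solving a scalar problem. We replace each loss by its Moreau envelope and then regularize.

## 4 Main Theory

We begin with the distance that governs the variance of a gradient difference.

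**Definition 4.1.** Let $\Delta(x,x')=\big(\mathbb E_\xi\|\nabla f_\xi(x)-\nabla f_\xi(x')\|^2\big)^{1/2}$.

The parameters in the following conditions are known to the algorithm.

**Condition 4.2** (Smoothness). Each $f_\xi:\mathbb R^d\to\mathbb R$ is convex and has an $\ell$-Lipschitz gradient.

**Condition 4.3** (Strong Convexity). The function $f$ is $\mu$-strongly convex.

If $\psi$ is $\mu$-strongly convex instead, we move $\frac\mu2\|x\|^2$ from $\psi$ into every loss. This replaces $\kappa$ by $\kappa+1$.

**Condition 4.4** (Variance at the Optimum). $\mathbb E_\xi\|\nabla f_\xi(x^*)-\nabla f(x^*)\|^2\le\sigma^2$.

The analysis of Algorithm 1 uses only the following property of $\mathrm{Diff}$, which Lemma 5.3 verifies for (3.2).

**Condition 4.5** (Difference Estimator). Conditionally on the past, the output $v$ of $\mathrm{Diff}(x,x',k)$ satisfies

$$\mathbb Ev=\nabla f(x)-\nabla f(x'),\qquad\mathbb E\|v-\mathbb Ev\|^2\le\Delta(x,x')^2/k^2 .$$

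### 4.1 Results for the Generic Setting

**Theorem 4.6** (One Stage). Under Conditions 4.2, 4.3 and 4.5, the output of Algorithm 1 satisfies

$$\mathbb E\operatorname{gap}(x^+)\le\frac14\operatorname{gap}(\widetilde x)+\frac{9}{4\mu}\|g_0-\nabla f(\widetilde x)\|^2. \tag{4.1}$$

The parameters $k$ in its calls to $\mathrm{Diff}$ sum to $3J^2T=O(\sqrt\kappa\log^3(2\kappa))$.

**Remark 4.7.** The average value of $k$ is polylogarithmic. With the estimator (3.2), an accelerated step therefore costs $\widetilde O(\sqrt d)$ queries on average, which is the cost of estimating a mean to within one standard deviation.

**Theorem 4.8** (Upper Bound). Under Conditions 4.2–4.4, there is a quantum algorithm that returns an $\epsilon$-optimal point with probability at least $2/3$ using $\widetilde O(\min\{N,\sqrt{dN}\})$ queries.

**Theorem 4.9** (Lower Bound). Fix $d,n\ge1$, $\ell\ge\mu>0$, $\sigma\ge0$ and $\epsilon>0$, and let $N_n=\min\{\kappa,n\}+\sigma^2/(\mu\epsilon)$. Consider the instances that satisfy Conditions 4.2–4.4 with $p$ uniform on $[n]$, $\psi=0$ and $\operatorname{gap}(x^0)\le32\epsilon$. Any quantum algorithm that returns an $\epsilon$-optimal point with probability at least $2/3$ on each of them makes

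$$\Omega\big(\min\{n,\,N_n,\,\sqrt{dN_n}\}\big)$$

queries. This holds even if a query at index $i$ returns a complete description of $f_i$.

**Remark 4.10.** Taking $n\ge N$ shows that the quantum query complexity of (3.1) is $\widetilde\Theta(\min\{N,\sqrt{dN}\})$. In particular, the term $\sqrt{d\kappa}$ is necessary for $d\le\kappa$ even when $\sigma=0$. The $\sigma$-dependent part of Theorem 4.9 is essentially the mean estimation lower bound of Cornelissen et al. (2022). We include its proof in order to track $n$.

### 4.2 Implications for Specific Models

The corollaries below refer to success probability $2/3$ and are proved in Appendix A.

#### 4.2.1 Finite Sums

**Corollary 4.11.** For a finite sum that satisfies Conditions 4.2 and 4.3, $\widetilde O(n+\sqrt{d\kappa})$ queries suffice, with logarithmic factors only in $d$, $\kappa$ and $\Gamma/\epsilon$. If Condition 4.4 also holds, the quantum query complexity is

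1. $\widetilde\Theta(\min\{n,N,\sqrt{dN}\})$ when $n\ge\kappa$;
2. $\widetilde\Theta(n)$ when $n\ge\sqrt{d\kappa}$ and $\epsilon\le\sigma^2/(\mu n^2)$.

**Remark 4.12.** The coefficient of $\sqrt\kappa$ in (2.1) is always at least $\sqrt d$. It is below the classical coefficient $\sqrt n$ only when $d<\sqrt n$, while ours is below it for all $d<n$. For example, let $d=\sqrt n$ and $\kappa=n^{3/2}$. Both (2.1) and the classical bound are then of order $n^{5/4}$, and ours is $\widetilde O(n)$, which is optimal at high accuracy. We do not claim that $n+\sqrt{d\kappa}$ is optimal when $n<\sqrt{d\kappa}$.

#### 4.2.2 Smooth Convex Losses

**Corollary 4.13.** In the model of Section 3.2.2, assume Conditions 4.2 and 4.4 and $\epsilon\le\ell R^2/64$. The quantum query complexity is $\widetilde\Theta(\min\{N,\sqrt{dN}\})$, where now

$$N=\frac{\ell R^2}{\epsilon}+\frac{\sigma^2R^2}{\epsilon^2}.$$

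#### 4.2.3 Lipschitz Losses with Proximal Access

**Corollary 4.14.** In the model of Section 3.2.3, assume $\epsilon\le LR/128$. The quantum query complexity is $\widetilde\Theta(\min\{N,\sqrt{dN}\})$, where now $N=(LR/\epsilon)^2$.

**Remark 4.15.** For linear prediction with a Lipschitz convex loss, this improves the bounds of Section 2.1 to $\widetilde O(\sqrt d\,LR/\epsilon)$ queries to the examples. The upper bound does not cover general losses that are given only through subgradients.

## 5 Proof of the Main Theory

### 5.1 Proof of Theorem 4.6

Unless stated otherwise, sums over $t$ and $s$ run from $1$ to $T-1$. Define

$$\phi_t=\operatorname{gap}(x_t),\qquad r_t=\|y_t-x^*\|^2,\qquad e_t=g_t-\nabla f(q_t),$$

$$G_t=\sum_jw_j\Delta(q_t,x_{t-2^j})^2,\qquad Y_t=\sum_jw_j\|y_t-y_{t-2^j}\|^2 .$$

We need two lemmas, which are proved in Appendices B.1 and B.2.

**Lemma 5.1** (One-Step Inequality). For $1\le t<T$,

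$$\phi_t+\frac{G_t}{4\ell}+\frac{\ell\tau^2}{2}Y_t\le(1-\tau)(W\phi)_t+\ell\tau^2\big[(Wr)_t-r_t\big]-\tau\langle e_t,y_t-x^*\rangle .$$

Let $B_s=\{s,\dots,s+b_s-1\}$, which is contained in $[T-1]$ for $1\le s<T$. For a sequence $a$ in a Hilbert space, define

$$\mathcal E(a)=\sum_t\sum_jw_j\|a_t-a_{t-2^j}\|^2,\qquad D_s(a)=\frac1{b_s}\sum_{t\in B_s}(a_t-a_{t-b_s}).$$

**Lemma 5.2** (Dyadic Increments). Every such sequence satisfies

$$\sum_s\|D_s(a)\|^2\le2\,\mathcal E(a),\qquad\sum_s\|a_s-a_{s-b_s}\|^2\le2J^2\,\mathcal E(a).$$

*Proof of Theorem 4.6.* For $0\le j<J$, exactly $T/2^{j+1}$ indices $t\in[T-1]$ have $b_t=2^j$. Hence $\sum_t6Jb_t=3J^2T$. The minimality of $J$ gives $T=O(\sqrt\kappa\log(2\kappa))$.

All iterates and estimates have finite second moments. This follows by induction from Condition 4.5, Lemma C.1 and the nonexpansiveness of proximal maps, and it justifies the expectations below. We first assume that $e_0=0$.

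**Step 1: summing the one-step inequality.** Let $\Lambda=\sum_jw_j2^j=(J+2)/2$. A nonnegative sequence $a$ that is constant for $t\le0$ satisfies $\sum_ta_{t-2^j}\le2^ja_0+\sum_ta_t$, and therefore

$$\sum_t(Wa)_t\le\Lambda a_0+\sum_ta_t. \tag{5.1}$$

Let $h_t\in L^2(p;\mathbb R^d)$ be the function $\xi\mapsto\nabla f_\xi(q_t)$, so that $\|h_t-h_{t'}\|=\Delta(q_t,q_{t'})$. Since $x_t-q_t=\tau(y_t-(Wy)_t)$, Lemma C.1 and Jensen's inequality give $\Delta(x_t,q_t)^2\le\ell^2\tau^2Y_t$. This also holds for $t\le0$, where $Y_t=0$. By the triangle inequality for $\Delta$ and (5.1),

$$\mathcal E(h)\le2\sum_tG_t+2\ell^2\tau^2\sum_t(WY)_t\le2\sum_tG_t+2\ell^2\tau^2\mathcal E(y). \tag{5.2}$$

Now sum Lemma 5.1 over $t$, apply (5.1) to $\phi$ and $r$, and use (5.2) to bound $\sum_tG_t$ from below. We obtain

$$\tau\sum_t\phi_t+\frac{\mathcal E(h)}{8\ell}+\frac{\ell\tau^2}{4}\mathcal E(y)\le\Lambda(\phi_0+\ell\tau^2r_0)-\tau\sum_t\langle e_t,y_t-x^*\rangle. \tag{5.3}$$

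**Step 2: absorbing the noise.** Let $\zeta_s$ be the error of the call to $\mathrm{Diff}$ at time $s$, so that $e_t=e_{t-b_t}+\zeta_t$. The map $t\mapsto t-b_t$ clears the lowest nonzero binary digit of $t$. Thus $e_t=\sum_{s:\,t\in B_s}\zeta_s$.

Put $y_s^-=b_s^{-1}\sum_{t\in B_s}y_{t-b_s}$. Exchanging the order of summation gives

$$\sum_t\langle e_t,y_t-x^*\rangle=\sum_s\langle b_s\zeta_s,\,y_s^--x^*\rangle+\sum_s\langle b_s\zeta_s,\,D_s(y)\rangle .$$

The points $y_s^-$, $q_s$ and $q_{s-b_s}$ are determined before call $s$. By Condition 4.5, the first sum on the right has mean zero. The same condition and Lemma 5.2 give

$$\mathbb E\sum_s\|b_s\zeta_s\|^2\le\frac1{36J^2}\,\mathbb E\sum_s\|h_s-h_{s-b_s}\|^2\le\frac{\mathbb E\,\mathcal E(h)}{18}.$$

For the second sum we use $\tau|\langle u,v\rangle|\le\frac2\ell\|u\|^2+\frac{\ell\tau^2}8\|v\|^2$ and the first bound of Lemma 5.2. This yields

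$$-\tau\,\mathbb E\sum_t\langle e_t,y_t-x^*\rangle\le\frac{\mathbb E\,\mathcal E(h)}{9\ell}+\frac{\ell\tau^2}4\,\mathbb E\,\mathcal E(y).$$

Both terms are absorbed by the left side of (5.3). Moreover, $\ell\tau^2r_0=\mu r_0/4\le\phi_0/2$ by strong convexity. By the convexity of $F$ and the choice of $J$,

$$\mathbb E\operatorname{gap}(x^+)\le\frac{3\Lambda\phi_0}{2\tau(T-1)}=\frac{3(J+2)\sqrt\kappa}{2(T-1)}\,\phi_0\le\frac1{16}\operatorname{gap}(\widetilde x). \tag{5.4}$$

**Step 3: an inexact snapshot.** For general $e_0$, replace every loss by $f_\xi+\langle e_0,\cdot\rangle$. This preserves Conditions 4.2 and 4.3 and all gradient differences, and it makes $g_0$ exact. So (5.4) holds for the gap of the new objective, which we denote by $\operatorname{gap}'$. For $x\in\operatorname{dom}\psi$,

$$\operatorname{gap}(x)\le\operatorname{gap}'(x)-\langle e_0,x-x^*\rangle\le\operatorname{gap}'(x)+\frac{\|e_0\|^2}\mu+\frac\mu4\|x-x^*\|^2 .$$

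The last term is at most $\operatorname{gap}(x)/2$. Hence $\operatorname{gap}\le2\operatorname{gap}'+2\|e_0\|^2/\mu$, and by symmetry $\operatorname{gap}'\le2\operatorname{gap}+2\|e_0\|^2/\mu$. It follows that

$$\mathbb E\operatorname{gap}(x^+)\le\frac18\Big(2\operatorname{gap}(\widetilde x)+\frac{2\|e_0\|^2}\mu\Big)+\frac{2\|e_0\|^2}\mu,$$

which is (4.1). $\square$

### 5.2 Proof of Theorem 4.8

The next lemma is proved in Appendix B.3.

**Lemma 5.3.** Under Conditions 4.2 and 4.3, the estimator (3.2) satisfies Condition 4.5. Its expected number of queries is at most $\sqrt d\,k\operatorname{polylog}(2d\kappa k)$.

*Proof of Theorem 4.8.* Since $-\nabla f(x^*)\in\partial\psi(x^*)$, we have $f(x)-f(x^*)-\langle\nabla f(x^*),x-x^*\rangle\le\operatorname{gap}(x)$. Lemma C.1 then gives

$$\mathbb E_\xi\|\nabla f_\xi(x)-\nabla f(x)\|^2\le2\sigma^2+2\Delta(x,x^*)^2\le2\sigma^2+4\ell\operatorname{gap}(x). \tag{5.5}$$

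Suppose first that $d\le N$, and run Algorithm 2. Let $\mathcal A_s$ be the event that its first $s$ snapshot estimates meet the error bound of Lemma C.2. Let $a_s=\mathbb E[\operatorname{gap}(\widetilde x^s)\mathbf 1_{\mathcal A_s}]$. By (4.1), (5.5) and (1.1),

$$a_s\le\frac{a_{s-1}}4+\frac9{4\mu}\cdot\frac{2\sigma^2+4\ell a_{s-1}}{400N}\le\frac{a_{s-1}}2+\frac{9\epsilon}{800}. \tag{5.6}$$

Thus $a_S\le2^{-S}\Gamma+9\epsilon/400\le\epsilon/20$. Also $\Pr(\mathcal A_S)\ge19/20$. By Markov's inequality, the output is $\epsilon$-optimal with probability at least $9/10$.

Each snapshot takes $\widetilde O(\sqrt{dN})$ queries. By Theorem 4.6 and Lemma 5.3, each stage takes $\widetilde O(\sqrt{d\kappa})$ queries in expectation. Stopping the algorithm at ten times the resulting bound on the expected total loses probability at most $1/10$.

If $d>N$, we use a classical method. Estimate each snapshot gradient by an average of $\lceil400N\rceil$ samples, and replace Algorithm 1 by the stage in Lemma C.3. That stage satisfies (5.4) and uses only $g_0$ and gradient differences, so Step 3 above gives (4.1) for it. Then (5.6) holds without the events $\mathcal A_s$, and the total cost is $O(NS)$. $\square$

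### 5.3 Proof of Theorem 4.9

We use a direct-sum form of the adversary bound, proved in Appendix B.4. Let $P_0,P_1$ be distributions on strings of length $B$ over a finite alphabet. Call a coupling $(u,u')$ of $P_0$ and $P_1$ *$\gamma$-spread* if, for every pair in its support and every position $a$ at which that pair differs,

$$\Pr(u_a\ne u_a'\mid u)\cdot\Pr(u_a\ne u_a'\mid u')\le\gamma^2 .$$

**Lemma 5.4.** Suppose that $P_0$ and $P_1$ have a $\gamma$-spread coupling. Draw $\theta\in\{0,1\}^m$ uniformly, and then draw an $m\times B$ array $z$ with independent rows $z_j\sim P_{\theta_j}$. Suppose the oracle is block diagonal in an index register, and each block depends on at most one fixed cell of $z$. Any quantum algorithm that recovers at least $7m/8$ bits of $\theta$ with probability at least $2/3$ makes at least $m/(288\gamma)$ queries.

*Proof of Theorem 4.9.* The function $M\mapsto\min\{n,M,\sqrt{dM}\}$ is subadditive. It therefore suffices to prove the bound with $N_n$ replaced by each of its two terms.

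In both constructions, $m\le d$ and $mB\le n$. We assign $\lfloor n/(mB)\rfloor$ indices to each cell $(j,a)$ and leave the rest unassigned. Each cell then has the same probability $\omega\ge1/(2mB)$.

**Case 1: $M=\min\{\kappa,n\}$.** If $M<2$, take $m=B=1$, so that $\omega=1$. Otherwise take $m=\lfloor\min\{d,M/2\}\rfloor$ and $B=\lfloor M/(2m)\rfloor$. In either case $1/\omega\le\kappa$.

Under $P_0$, a row has a single $-1$ at a uniform position and zeros elsewhere. Under $P_1$, it has a single $+1$ instead. For $B\ge2$, couple the two positions as a uniform pair of distinct positions. At a position where the rows differ, one conditional probability is $1$ and the other is $1/(B-1)$. So we may take $\gamma^2=2/B$, and this value is also valid for $B=1$.

Let $\alpha^2=16\epsilon/(\mu m)$. Every loss contains the term $\frac\mu2\sum_{j>m}x_j^2$, and a loss assigned to $(j,a)$ also contains

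$$\frac\mu{2\omega}\,|z_{ja}|\,(x_j-\alpha z_{ja})^2 .$$

The losses are convex and $\ell$-smooth. Their mean is $\frac\mu2\|x-x^*\|^2$, where $x_j^*=\alpha(2\theta_j-1)$ for $j\le m$ and $x_j^*=0$ otherwise. All gradients vanish at $x^*$, and $x^0=0$ has gap $8\epsilon$.

Each coordinate $j\le m$ with the wrong sign adds at least $\mu\alpha^2/2=8\epsilon/m$ to the gap. An $\epsilon$-optimal point therefore reveals at least $7m/8$ bits of $\theta$. Lemma 5.4 gives the lower bound $\Omega(m\sqrt B)=\Omega(\min\{M,\sqrt{dM}\})$.

**Case 2: $M=\sigma^2/(\mu\epsilon)$.** If $M<256$, the claim follows from Case 1. Otherwise let

$$M'=M/256,\qquad m=\lfloor\min\{d,n,M'\}\rfloor,\qquad B=\big\lfloor\min\{n/m,\sqrt{M'/m}\}\big\rfloor .$$

Put $H=\lfloor B/2\rfloor$. Let $P_0$ and $P_1$ be uniform on the binary strings of weight $H$ and $H+1$, respectively. Couple them by changing a uniformly chosen zero to a one. The two conditional probabilities are $1/(B-H)$ and $1/(H+1)$, so we may take $\gamma=2/B$.

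Let $\alpha^2=64\epsilon/(\mu m)$ and $c=\mu\alpha/\omega$. Every loss contains $\frac\mu2\|x\|^2$, and a loss assigned to $(j,a)$ also contains $-c\,z_{ja}x_j$. The gradient variance is at most

$$c^2\le256\,\mu\epsilon\,mB^2\le\sigma^2 .$$

We have $\operatorname{gap}(x)=\frac\mu2\|x-x^*\|^2$, where $x_j^*=\alpha(H+\theta_j)$ for $j\le m$ and $x_j^*=0$ otherwise. Let $x^0$ be the minimizer for $\theta=0$. Its gap is at most $32\epsilon$.

Round each $x_j$ with $j\le m$ to the nearer of its two possible optimal values. Each mistake accounts for at least $\mu\alpha^2/8=8\epsilon/m$ of the gap, so an $\epsilon$-optimal point again reveals at least $7m/8$ bits. Lemma 5.4 gives the lower bound $\Omega(mB)=\Omega(\min\{n,M,\sqrt{dM}\})$. $\square$

## 6 Conclusions

We showed that the quantum query complexity of smooth stochastic convex optimization is $\widetilde\Theta(\min\{N,\sqrt{dN}\})$, where $N$ is the classical sample complexity. The upper bound combines a tree of gradient differences with momentum on all dyadic time scales. Two questions are not resolved here. One is the exact complexity of finite sums outside the two regimes of Corollary 4.11. The other is the complexity of nonsmooth problems with only a subgradient oracle.

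## A Proofs of Specific Models

### A.1 Proof of Corollary 4.11

With exact snapshot gradients, (5.4) shows that each stage divides the expected gap by at least $16$. A stage costs $n+\widetilde O(\sqrt{d\kappa})$ queries in expectation. Markov's inequality, applied to the final gap and to the total cost, proves the first claim.

If $n\ge\kappa$, Lemma C.3 with exact snapshots uses $\widetilde O(n)$ queries. Together with Theorem 4.8, this gives the upper bound in part 1. Theorem 4.9 matches it because $N_n=N$. In part 2, the first claim gives $\widetilde O(n)$, and Theorem 4.9 gives $\Omega(n)$ because $N_n\ge n^2$. $\square$

### A.2 Proof of Corollary 4.13

Let $\mu=\epsilon/R^2$ and $F_\mu=F+\frac\mu2\|\cdot-x^0\|^2$. Then $F\le F_\mu$ and $\min F_\mu\le F(x^*)+\epsilon/2$. So an $\epsilon/2$-optimal point of $F_\mu$ is $\epsilon$-optimal for $F$.

The minimizer of $F_\mu$ has $F$-gap at most $\epsilon/2$. Inequality (5.5) does not use strong convexity, so the gradient variance at that point is at most $2\sigma^2+2\ell\epsilon$. The upper bound now follows from Theorem 4.8, since the quantity (1.1) for $F_\mu$ is $1+5\ell R^2/\epsilon+4\sigma^2R^2/\epsilon^2$.

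For the lower bound, apply Theorem 4.9 with $\mu=64\epsilon/R^2\le\ell$ and large $n$. Its instances satisfy $\|x^0-x^*\|^2\le2\operatorname{gap}(x^0)/\mu\le R^2$. $\square$

### A.3 Proof of Corollary 4.14

Let $\lambda=\epsilon/(2L^2)$. The Moreau envelope $f_\xi^\lambda$ is convex, $L$-Lipschitz and $1/\lambda$-smooth. Its gradient at $x$ is $(x-\operatorname{prox}_{\lambda f_\xi}(x))/\lambda$, and $0\le f_\xi-f_\xi^\lambda\le\lambda L^2/2=\epsilon/4$.

Add $\frac\mu2\|x-x^0\|^2$ with $\mu=\epsilon/(2R^2)$, which is at most $\epsilon/4$ at $x^*$. An $\epsilon/2$-optimal point of the resulting objective is $\epsilon$-optimal for $F$. The gradient variance is at most $L^2$, so (1.1) is $O(L^2R^2/\epsilon^2)$ and Theorem 4.8 gives the upper bound.

For the lower bound, use Case 2 of Section 5.3 with $\sigma=L$, $\mu=64\epsilon/R^2$ and large $n$, and move the common quadratic term into $\psi$. The losses become linear with slope at most $c\le L$. We have $\|x^0-x^*\|\le R$ and $M=L^2R^2/(64\epsilon^2)\ge256$. The proximal oracle has the form required by Lemma 5.4. $\square$

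## B Proofs of Technical Lemmas

### B.1 Proof of Lemma 5.1

Let $l_t(x)=f(q_t)+\langle\nabla f(q_t),x-q_t\rangle$. Smoothness and $\|x_t-q_t\|^2\le\tau^2Y_t$ give

$$f(x_t)\le l_t(x_t)+\frac{\ell\tau^2}2Y_t=(1-\tau)\sum_jw_j\,l_t(x_{t-2^j})+\tau\,l_t(y_t)+\frac{\ell\tau^2}2Y_t .$$

By Lemma C.1, $l_t(x)\le f(x)-\Delta(q_t,x)^2/(2\ell)$ for every $x$. In particular, $l_t(y_t)\le f(x^*)+\langle g_t-e_t,y_t-x^*\rangle$. Convexity gives $\psi(x_t)\le(1-\tau)\sum_jw_j\psi(x_{t-2^j})+\tau\psi(y_t)$. Adding these bounds and subtracting $F(x^*)$, we get

$$\begin{aligned}\phi_t\le{}&(1-\tau)(W\phi)_t-\frac{1-\tau}{2\ell}G_t+\frac{\ell\tau^2}2Y_t-\tau\langle e_t,y_t-x^*\rangle\\&+\tau\big[\langle g_t,y_t-x^*\rangle+\psi(y_t)-\psi(x^*)\big].\end{aligned}\tag{B.1}$$

As functions of $y$, the expressions $\|y-(Wy)_t\|^2$ and $\sum_jw_j\|y-y_{t-2^j}\|^2$ differ by a constant. Hence $y_t$ minimizes the $2\ell\tau$-strongly convex function

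$$y\mapsto\langle g_t,y\rangle+\psi(y)+\ell\tau\sum_jw_j\|y-y_{t-2^j}\|^2 .$$

Comparing its values at $y_t$ and $x^*$ shows that the bracket in (B.1) is at most $\ell\tau[(Wr)_t-r_t-Y_t]$. Since $\tau\le1/2$, the lemma follows. $\square$

### B.2 Proof of Lemma 5.2

Write $D_s=D_s(a)$. If $b_s=2^j$, then $j<J$, and Jensen's inequality gives

$$\|D_s\|^2\le2w_j\sum_{t\in B_s}\|a_t-a_{t-2^j}\|^2 .$$

For fixed $j$, these blocks $B_s$ are disjoint subsets of $[T-1]$. Summing over $s$ proves the first bound.

Let $A_i(u)$ be the average of $a_u,\dots,a_{u+2^i-1}$. If $2^j$ divides $u$ and $i<j$, then $b_{u+2^i}=2^i$ and $A_{i+1}(u)-A_i(u)=\frac12D_{u+2^i}$. Therefore

$$a_u=A_j(u)-\frac12\sum_{i<j}D_{u+2^i}.$$

Let $b_s=2^j$ and apply this identity at $u=s$ and at $u=s-2^j$. Since $A_j(s)-A_j(s-2^j)=D_s$, we obtain

$$a_s-a_{s-2^j}=D_s-\frac12\sum_{i<j}D_{s+2^i}+\frac12\sum_{i<j}D_{s-2^j+2^i}.$$

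The squared coefficients sum to $1+j/2\le J$. The indices on the right are distinct and lie in the open interval $(s-2^j,s+2^j)$. For fixed $j$, these intervals are disjoint. By the Cauchy–Schwarz inequality,

$$\sum_{s:\,b_s=2^j}\|a_s-a_{s-b_s}\|^2\le J\sum_s\|D_s\|^2\le2J\,\mathcal E(a).$$

Summing over the $J$ values of $j$ proves the second bound. $\square$

### B.3 Proof of Lemma 5.3

Write $\bar z=\mathbb EZ=\nabla f(x)-\nabla f(x')$ and $\Delta=\Delta(x,x')$. The variance of $Z$ is at most $\Delta^2$. By strong convexity and Lemma C.1,

$$\mu\|x-x'\|\le\|\bar z\|\le\Delta\le\ell\|x-x'\| .$$

So the ball onto which we project contains $\bar z$ and has diameter at most $2\kappa\Delta$. Projection does not increase the error, and Lemma C.2 gives

$$\mathbb E\|v_i-\bar z\|^2\le\frac{\Delta^2}{4k_i^2}+\frac{4\kappa^2\Delta^2}{8\kappa^2k_i^2}\le\frac{\Delta^2}{k_i^2}.$$

In particular, $\mathbb E\|v_i-v_{i-1}\|^2\le9\Delta^2/k_i^2$. The second term of (3.2) therefore has second moment at most

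$$\sum_{i\ge1}\frac{3^i}2\cdot\frac{9\Delta^2}{4^ik_0^2}=\frac{27\Delta^2}{2k_0^2}.$$

Its mean is the absolutely convergent sum $\sum_{i\ge1}\mathbb E(v_i-v_{i-1})=\bar z-\mathbb Ev_0$. Thus (3.2) is unbiased, and its root mean square error is at most $(1+\sqrt{27/2})\Delta/k_0\le\Delta/k$.

Computing $v_i$ takes $2^i\sqrt d\,k\operatorname{polylog}(2^{i+1}d\kappa k)$ queries. The bound on the expected cost follows because $\sum_i(2/3)^i\,i^C$ converges for every constant $C$. $\square$

### B.4 Proof of Lemma 5.4

Defer all measurements, and let $\Psi_z^t$ be the state on input $z$ after $t$ of the $Q$ queries. Draw a triple $(j,z,z')$ as follows. The row index $j$ is uniform. Row $j$ of $z$ and row $j$ of $z'$ form a coupled pair $(u,u')$. The other rows are common to both arrays and are drawn independently from $(P_0+P_1)/2$. Let

$$\Phi_t=\mathbb E\,|\langle\Psi_z^t,\Psi_{z'}^t\rangle|,$$

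so that $\Phi_0=1$.

Let $\Pi_{ja}$ project onto the indices whose block depends on cell $(j,a)$. Operations that do not depend on the input preserve inner products. A query applied to states $\Psi_z,\Psi_{z'}$ changes their inner product by at most

$$2\sum_{a:\,u_a\ne u_a'}\|\Pi_{ja}\Psi_z\|\,\|\Pi_{ja}\Psi_{z'}\|\le\gamma\sum_{a:\,u_a\ne u_a'}\left(\frac{\|\Pi_{ja}\Psi_z\|^2}{\Pr(u_a\ne u_a'\mid u)}+\frac{\|\Pi_{ja}\Psi_{z'}\|^2}{\Pr(u_a\ne u_a'\mid u')}\right).$$

Here we used the AM–GM inequality and the spread property.

Conditioning on $(j,z)$ shows that the first fractions have total expectation at most $\mathbb E\sum_a\|\Pi_{ja}\Psi_z\|^2$. The probability of a pair $(j,z)$ is at most $2/m$ times the probability of $z$ under the input distribution. The projections are mutually orthogonal, so this expectation is at most $2/m$. The same argument applies to the second fractions. Hence

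$$1-\Phi_Q\le4\gamma Q/m .$$

Let $\widehat\theta$ be the output. Its expected fraction of wrong bits is at most $\frac13+\frac23\cdot\frac18=\frac5{12}$. Therefore

$$\frac16\le\mathbb E\big[\Pr(\widehat\theta_j=1\mid z')-\Pr(\widehat\theta_j=1\mid z)\big]\le\mathbb E\sqrt{1-|\langle\Psi_z^Q,\Psi_{z'}^Q\rangle|^2}\le\sqrt{2(1-\Phi_Q)} .$$

The second inequality is the trace distance bound for pure states, and the third uses $1-v^2\le2(1-v)$ and Jensen's inequality. Thus $1-\Phi_Q\ge1/72$, which gives $Q\ge m/(288\gamma)$. $\square$

## C Auxiliary Lemmas

**Lemma C.1.** Under Condition 4.2, for all $x,x'$,

$$f(x')\ge f(x)+\langle\nabla f(x),x'-x\rangle+\frac{\Delta(x,x')^2}{2\ell},\qquad\Delta(x,x')\le\ell\|x-x'\| .$$

The first inequality is Theorem 2.1.5 of Nesterov (2004), applied to each $f_\xi$ and averaged. The second is immediate from smoothness.

**Lemma C.2** (Cornelissen et al., 2022). Let $Z(\xi)\in\mathbb R^d$ be a random vector on a finite probability space, given by a unitary that prepares $\sum_\xi\sqrt{p_\xi}|\xi\rangle$ and a unitary that writes $Z(\xi)$ into a register. For $k\ge1$ and $\delta\in(0,1/2]$, there is an algorithm $\mathrm{QMean}(Z,k,\delta)$ that makes $\sqrt d\,k\operatorname{polylog}(dk/\delta)$ queries and, with probability at least $1-\delta$, returns $\widehat z$ with

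$$\|\widehat z-\mathbb EZ\|\le\frac{(\mathbb E\|Z-\mathbb EZ\|^2)^{1/2}}{k}.$$

The algorithm needs no prior bound on the variance.

This is their near-optimal multivariate estimator with sample parameter of order $\sqrt d\,k\log(d/\delta)$. For a gradient difference, the unitary that writes $Z(\xi)$ takes a constant number of gradient queries.

**Lemma C.3** (Xiao and Zhang, 2014). Assume Conditions 4.2 and 4.3, and let $g_0=\nabla f(\widetilde x)$. One stage of Prox-SVRG, started at $\widetilde x$ with step size a small constant times $1/\ell$, takes $O(\kappa)$ proximal steps along the directions $\nabla f_\xi(x)-\nabla f_\xi(\widetilde x)+g_0$ with $\xi\sim p$. It returns $x^+$ with $\mathbb E\operatorname{gap}(x^+)\le\operatorname{gap}(\widetilde x)/16$.

## References

- Allen-Zhu, Z. (2017). Katyusha: The first direct acceleration of stochastic gradient methods. *STOC*.
- Ambainis, A. (2002). Quantum lower bounds by quantum arguments. *Journal of Computer and System Sciences*.
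- Asi, H., Feldman, V., Koren, T. and Talwar, K. (2021). Private stochastic convex optimization: Optimal rates in $\ell_1$ geometry. *ICML*.
- Cao, H., Hu, J.-Q., Hu, M. and Wang, Q. (2026). Beyond classical minimax rates: Quantum sampling in gradient-based simulation optimization. arXiv:2611.32004.
- Cornelissen, A., Hamoudi, Y. and Jerbi, S. (2022). Near-optimal quantum algorithms for multivariate mean estimation. *STOC*.
- Frostig, R., Ge, R., Kakade, S. and Sidford, A. (2015). Competing with the empirical risk minimizer in a single pass. *COLT*.
- Johnson, R. and Zhang, T. (2013). Accelerating stochastic gradient descent using predictive variance reduction. *NIPS*.
- Luo, B., Liu, C., Allcock, J., Zhang, S. and Lui, J. C. S. (2026). Quantum speedups for stochastic optimization with heavy-tailed noise. arXiv:2607.25492.
- Marsden, A., O'Carroll, L., Sidford, A. and Zhang, C. (2025). Isotropic noise in stochastic and quantum convex optimization. *NeurIPS*.
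- Nesterov, Y. (2004). *Introductory Lectures on Convex Optimization*. Kluwer.
- Rhee, C.-H. and Glynn, P. (2015). Unbiased estimation with square root convergence for SDE models. *Operations Research*.
- Senge, S. (2026). LAIF: Autoresearch for the rest of us. arXiv:2612.01141.
- Sidford, A. and Zhang, C. (2023). Quantum speedups for stochastic optimization. *NeurIPS*.
- Tseng, P. (2008). On accelerated proximal gradient methods for convex-concave optimization. Manuscript.
- Woodruff, D., Zhang, F. and Zhang, Q. (2022). Optimal query complexities for dynamic trace estimation. *NeurIPS*.
- Woodworth, B. and Srebro, N. (2016). Tight complexity bounds for optimizing composite objectives. *NIPS*.
- Woodworth, B. and Srebro, N. (2021). An even more optimal stochastic optimization algorithm: Minibatching and interpolation learning. *NeurIPS*.
- Xiao, L. and Zhang, T. (2014). A proximal stochastic gradient method with progressive variance reduction. *SIAM Journal on Optimization*.
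- Zhang, Y., Zhang, C., Fang, C., Wang, L. and Li, T. (2024). Quantum algorithms and lower bounds for finite-sum optimization. *ICML*.
- Zhou, D., Xu, P. and Gu, Q. (2018). Stochastic nested variance reduction for nonconvex optimization. *NeurIPS*.
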